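# Limits of Sensor Allocation for Elastic-Net Detection of Leaks among Stacks of Random Heights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu et al. (2025) place ground sensors to minimize the Integrated Mean Squared Error (IMSE) of a non-negative elastic-net estimate of emission rates in the Gaussian plume model. This paper bounds what any placement can achieve when the $N$ candidate stacks have independent, uniformly distributed positions and heights. Suppose that the penalties are fixed, the ridge weight is positive, there are polynomially many sensors, and $o(N)$ stacks leak. If the noise level $\sigma$ satisfies $\log(1/\sigma)=o((N/\log N)^{1/3})$, then the best allocation is asymptotically no better than reporting that nothing leaks. For a single leak the exponent is sharp: the expected optimal IMSE tends to zero once $\log(1/\sigma)/N^{1/3}\to\infty$. In contrast, $\sigma=o(1/N)$ and a bounded number of sensors suffice for a single leak if the estimator is changed, or if all stacks have the same height. The main tool is a sub-mean-value inequality for the heat equation on random points, with an exponentially small error.

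## 1 INTRODUCTION

### 1.1 An Overview

Liu et al. (2025) formulate sensor allocation for leak detection as a bilevel problem. The lower level estimates the emission rates by a non-negative elastic net, and the upper level moves the sensors to reduce the IMSE. Their analysis concerns the optimization error of two algorithms. It leaves open how small the optimal IMSE is, which limits every possible improvement of those algorithms.

Three features of the model determine the answer.

(i) *Stacks have their own heights.* The candidate sources therefore fill a volume, while the sensors stay on the ground.

(ii) *A plume can be re-emitted downwind.* Gas from one stack passes many others. Small emissions from those stacks can produce almost the same ground concentrations.

(iii) *Re-emission conserves mass.* The $\ell_1$ penalty does not separate the two explanations, and the ridge penalty prefers the diffuse one.

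Finitely many stacks imitate a leak only approximately. This paper determines, up to a logarithmic factor in the exponent, the noise level at which the elastic net can exploit the difference.

### 1.2 A Review of the Bilevel Allocation Model

Choose ground coordinates whose first axis points downwind. A unit source at $p=(x,y,z)$ produces at a sensor $s=(X,Y)$ the concentration

$$
A(s;p)=\frac{\mathbf 1\{X>x\}}{2\pi K(X-x)}\exp\Big(-\frac{(Y-y)^2+z^2}{4\kappa(X-x)}\Big),\qquad \kappa=K/u, \tag{1}
$$

where $K$ is the diffusivity and $u$ is the wind speed. Liu et al. display this kernel with an absolute downwind distance. Here it is zero upwind, as in the derivation of Stockie (2011) that they cite.

For stacks $p_1,\dots,p_N$ and sensors $\mathbf s=(s_1,\dots,s_n)$, put $F_{ij}=A(s_i;p_j)$. Under one known wind vector $\beta$, the readings are $\Phi=F\theta+\epsilon$ with $\epsilon\sim\mathcal N(0,\sigma^2I)$. The estimator and the design objective are

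$$
\hat\theta=\arg\min_{\vartheta\ge0}\ \frac{\|F\vartheta-\Phi\|_2^2}{2\sigma^2}+\lambda_1\|\vartheta\|_2^2+\lambda_2\|\vartheta\|_1,
\qquad
\Psi(\mathbf s)=\mathbb E_{\theta,\beta,\epsilon}\|\hat\theta-\theta\|_2^2. \tag{2}
$$

Throughout, $\lambda_1>0$ and $\lambda_2\ge0$. The hypergradient of Liu et al. also needs $\lambda_1>0$ when $n<N$, since it inverts the Hessian of the lower-level problem.

### 1.3 Other Related Work

The closest earlier work concerns *depth bias*. For elliptic source problems with boundary data, unweighted reconstructions move interior sources toward the boundary. Elvetun and Nielsen (2021) discuss this effect for $\ell_2$ and $\ell_1$ penalties, and prove that suitable weights restore the recovery of one source. Koulouri et al. (2017) study the same bias in electroencephalography. The qualitative mechanism in (ii) and (iii), which is balayage in potential theory, is thus known. The present contribution is a quantitative threshold for finitely many irregularly placed sources, uniform over sensor allocations.

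On the positive side, non-negativity alone gives exact noiseless recovery for Gaussian kernels of a common width (Eftekhari et al., 2021; Kurmanbek and Robeva, 2022). Jin and Zhou (2026) count the measurements that identify radial heat sources, and Huynh et al. (2023) study sensor design for sparse inversion over measures.

Anderson et al. (2014) construct exponentially close Gaussian mixtures on random centers. Here one of the two mixtures must be a single prescribed source. Hayakawa et al. (2021) give general bounds for positive cubature on random nodes in finite dimension. The sampling step in Appendix I adapts the $L^1$ argument of Talagrand (1990) and Cohen and Peng (2015).

### 1.4 Contributions of this Work

The results below hold for the random layouts of Section 2.

- A lower bound on the IMSE is proved for every allocation of sensors in the plane (Theorem 1). For one leak, its asymptotic form persists when the $\ell_1$ term is replaced by a permutation-invariant convex penalty (Proposition 1).
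- For one leak, $O(N)$ randomly placed sensors attain the same exponent $1/3$ (Theorem 2).
- Two single-leak examples show that the exponential noise requirement disappears if the estimator is changed or the heights are equal.

Section 2 gives the assumptions, Section 3 the bounds, and Section 4 the examples. Section 5 concludes. Proofs are in the appendices.

## 2 Problem Setup: Stacks of Random Heights

**Assumption 1 (layout).** The stacks are independent and uniform in $\mathcal B=S\times[h_0,h_1]$, where $S$ is a rectangle in the unit disc and $0<h_0<h_1$. Their positions are known, and $N\ge3$.

**Assumption 2 (wind, leaks and noise).** The wind has an arbitrary distribution with speed in $[u_0,u_1]$, where $u_0>0$. The vector $\theta$ has between $1$ and $k$ nonzero entries, each in $[1,2]$. The noise level satisfies $0<\sigma\le1$. The layout, $\beta$, $\theta$ and $\epsilon$ are independent.

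Positive constants $c,C,C_0$ depend only on $S,h_0,h_1,K,u_0,u_1$, and $c,C$ may change between lines. A constant $C_\delta$ may also depend on $\delta$. Let $\Psi_0=\mathbb E\|\theta\|_2^2$ be the IMSE of the estimate $0$. An expectation applied to $\Psi$ averages over the layout, and over the sensors if they are random.

The *ring* is a fixed set of six equally spaced sensors on the circle of radius 3. For every wind, at least two of them have $X\ge3/2$, and these satisfy

$$
c\le A(s;p)\le C\qquad(p\in\mathcal B). \tag{3}
$$

Every leak is therefore visible, with a signal-to-noise ratio of order $1/\sigma$.

## 3 Lower Bound and Performance Analysis

### 3.1 A Sub-Mean-Value Inequality on the Stacks

For every sensor position, $A(s;\cdot)$ is smooth on $\{z>0\}$, is at most $C$ on $\mathcal B$, and solves

$$
\partial_xf+\kappa(\partial_y^2+\partial_z^2)f=0. \tag{4}
$$

Let $r=\Phi-F\hat\theta$. Comparison with $\vartheta=0$ in (2) gives $\|r\|_2\le\|\Phi\|_2$. Hence

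$$
f_0=\frac{1}{2\lambda_1\sigma^2}\sum_i r_iA(s_i;\cdot)
\quad\text{satisfies}\quad
\sup_{\mathcal B}|f_0|\le B:=\frac{C\sqrt n\,\|\Phi\|_2}{\lambda_1\sigma^2}. \tag{5}
$$

The KKT conditions of (2) say that $\hat\theta_j=(f_0(p_j)-\lambda_2/(2\lambda_1))_+$. Thus

$$
\hat\theta_j=f(p_j)_+,\qquad f=f_0-\min\{\lambda_2/(2\lambda_1),B\},\qquad \sup_{\mathcal B}|f|\le2B. \tag{6}
$$

For any sensors and any data, the estimate samples the positive part of a solution of (4). The following lemma shows that such a sample has almost no isolated peak at a typical stack.

**Lemma 1.** *Fix the wind. Let $D\ge C_0$, $0<\rho\le1$ and $M=D^3/\rho^4$. There is a function $\omega:\mathbb R^3\to[0,CM]$ with $\int\omega\le C$ and the following property. Let $p\in\mathcal B$ have distance at least $C_0\rho$ from $\partial\mathcal B$, and let $p_1,\dots,p_m$ be independent and uniform in $\mathcal B$. With probability at least $1-C\sqrt{M\log D/m}-Ce^{-cD}$, all smooth solutions $f$ of (4) on $\mathcal B$ simultaneously satisfy*

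$$
f(p)\le\frac1m\sum_{l=1}^m\omega(p_l-p)\,f(p_l)_++Ce^{-cD}\sup_{\mathcal B}|f|. \tag{7}
$$

The power $D^3$ has an informal explanation. Over a downwind distance of order $1/D$, all but a fraction $e^{-cD}$ of a plume stays inside $\mathcal B$. A slab of that thickness contains about $N/D$ stacks. Matching the plume to this accuracy involves about $D^2$ crosswind modes, so it requires $N/D\gtrsim D^2$.

### 3.2 A Lower Bound for Every Allocation

**Theorem 1.** *Under Assumptions 1 and 2, let $L=\log\big(N+n/(\lambda_1\sigma^2)\big)$. Then*

$$
\mathbb E\inf_{\mathbf s,\lambda_2}\Psi(\mathbf s)\ \ge\ \Big[1-C\Big(\frac{L^3\log L}{N}\Big)^{1/6}-\frac{Ck}{N}\Big]\Psi_0,
$$

*where the infimum is over all $\lambda_2\ge0$ and all allocations of at most $n$ sensors in $\mathbb R^2$.*

The infimum is inside the expectation, so the sensors may be tailored to the layout. The proof even allows them to depend on the wind and on the true leaks. Their number enters only through its logarithm.

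Other symmetric sparsity penalties do not help.

**Proposition 1.** *Under Assumptions 1 and 2 with $k=1$, replace $\lambda_2\|\vartheta\|_1$ in (2) by a closed, convex, permutation-invariant function $\mathcal R_N:\mathbb R^N\to[0,\infty]$ with $\mathcal R_N(0)=0$. If $L^3\log L=o(N)$, then $\mathbb E\inf_{\mathbf s}\Psi(\mathbf s)\ge(1-o(1))\Psi_0$.*

### 3.3 Sharpness of the Exponent

**Theorem 2.** *Under Assumptions 1 and 2 with $k=1$, let $0<\delta\le1/2$. Use the ring and $54\lceil N^{1/3}/\delta\rceil^3$ further sensors, independent and uniform in $[-3,3]^2$. Then*

$$
\mathbb E\Psi\le C\delta+e^{C_\delta N^{1/3}}\sigma^2(1+\lambda_1+\lambda_2).
$$

Letting $N\to\infty$ in both theorems, and then $\delta\to0$, gives the threshold.

**Corollary 1.** *Under Assumptions 1 and 2 with $k=1$, fix $\lambda_1>0$ and $\lambda_2\ge0$. Let $\Psi^*$ be the infimum of $\Psi$ over allocations of at most $N^2$ sensors.*

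- *If $\log(1/\sigma)=o((N/\log N)^{1/3})$, then $\mathbb E\Psi^*\ge(1-o(1))\Psi_0$.*
- *If $\log(1/\sigma)/N^{1/3}\to\infty$, then $\mathbb E\Psi^*\to0$.*

In this setting, globally optimal placement cannot improve the exponent attained by random placement.

## 4 Examples

### 4.1 Example I: Six Sensors and a Different Estimator

The readings contain enough information to locate one leak at a far higher noise level.

**Proposition 2.** *Under Assumptions 1 and 2 with $k=1$, there is an estimator using only the ring whose expected IMSE tends to zero whenever $\sigma=o(1/N)$.*

Take $\sigma=N^{-2}$, for example. Six sensors then locate the leak. The elastic net with fixed penalties and $N^{100}$ optimally placed sensors still has expected IMSE at least $(1-o(1))\Psi_0$.

### 4.2 Example II: Stacks of a Common Height

**Proposition 3.** *Let the stacks be independent and uniform in $S\times\{H\}$ for a fixed $H>0$, and let Assumption 2 hold with $k=1$. There is a finite allocation, independent of $N$, for which the estimator (2) has $\mathbb E\Psi\to0$ whenever $\sigma^2(1+\lambda_1+\lambda_2)=o(N^{-2})$.*

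The model of Liu et al. has individual heights $H_j$, while their gradient formulas use a common $H$. These two cases behave very differently as $N$ grows.

## 5 Conclusions

For one leak among stacks of random positions and heights, the elastic net with fixed penalties and polynomially many sensors has critical noise level $\exp(-N^{1/3+o(1)})$. At polynomially small noise, a substantial improvement has to come from the inversion and cannot come from sensor placement. Stack-dependent weights, as in Elvetun and Nielsen (2021), and joint inversion over several winds are natural candidates that Theorem 1 does not exclude.

The results have limits. A factor $(\log N)^{1/3}$ separates the two bounds on $\log(1/\sigma)$. Sharpness is proved for one leak and uses more sensors than stacks. The lower bound does not cover $\lambda_1=0$, and it is vacuous when $\lambda_1\le\exp(-N^{1/3})$. The constants are not optimized, so no conclusion is drawn about the experiments of Liu et al., which have at most 100 sources.

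# Supplemental Material

## A Appendix I

### A.1 Proof of Lemma 1

Normalize $\sup_{\mathcal B}|f|\le1$. Write $G_t(\zeta)=(4\pi t)^{-1}e^{-|\zeta|^2/(4t)}$ for $\zeta\in\mathbb R^2$. Powers of $D$ are absorbed into terms $Ce^{-cD}$.

*Step 1: localization.* Let $p=(x_p,y_p,z_p)$ and $\tau=\rho^2/D$. In the coordinates

$$
t=\kappa(x-x_p)/\tau,\qquad \zeta=(y-y_p,z-z_p)/\sqrt\tau,
$$

equation (4) becomes $\partial_tf+\Delta f=0$. The cylinder $\{0\le t\le2,\ |\zeta|\le\sqrt D\}$ lies in $\mathcal B$ if $C_0$ is large. For $t<2$, define

$$
\tilde f(t,\cdot)=G_{2-t}*\big(f(2,\cdot)\mathbf 1\{|\zeta|\le\sqrt D\}\big).
$$

Then $|\tilde f|\le1$. The difference $f-\tilde f$ solves the same equation in the cylinder, is bounded by 2, and vanishes at $t=2$. Represent it by Brownian motion with generator $\Delta$, stopped on leaving the cylinder. This motion travels a distance $\sqrt D/2$ within time 2 with probability at most $Ce^{-cD}$. Therefore

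$$
|f-\tilde f|\le Ce^{-cD}\qquad(0\le t<2,\ |\zeta|\le\sqrt D/2). \tag{8}
$$

*Step 2: change of variables.* Apply the Appell transformation (see Widder, 1975). Put $v=1/t$, $w=\zeta/t$ and $U(v,w)=G_v(w)\tilde f(1/v,w/v)$ for $v>1/2$. Direct calculation gives

$$
G_v(w)\,G_{2-1/v}(w/v-\zeta')=G_2(\zeta')\,G_{v-1/2}(w-\zeta'/2).
$$

Consequently $U(v,\cdot)=G_{v-1/2}*\mu$ for a signed measure $\mu$ with total variation at most 1 and total mass $\tilde f(0,0)$. Also $|U|\le G_v(w)$.

Set

$$
I=[\tfrac34,\tfrac54],\qquad \Sigma=I\times\{|w|\le\sqrt D/4\},\qquad \chi(v)=e^{-D(v-1)^2},
$$

and define $g(v,w)=\chi(v)G_v(w)f(1/v,w/v)$ on $\Sigma$. Points of $\Sigma$ have $t\le4/3$ and $|\zeta|\le\sqrt D/3$. By (8), $|g-\chi U|\le Ce^{-cD}$ on $\Sigma$. The integral of $|\chi U|$ over $(I\times\mathbb R^2)\setminus\Sigma$ is also at most $Ce^{-cD}$. Since $|\Sigma|\le CD$,

$$
\int_\Sigma g=f(p)\int_I\chi+O(e^{-cD}),\qquad \int_I\chi\ge cD^{-1/2}. \tag{9}
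$$

*Step 3: a reproducing kernel.* For $\eta\in\mathbb R^2$ with $|\eta|^2\le D/4$, let $\varphi_\eta$ be the function $\chi(v)e^{-v|\eta|^2}$ normalized in $L^2(I)$. It is a Gaussian centered at $1-|\eta|^2/(2D)\in[7/8,1]$, so

$$
\varphi_\eta(v)^2\le C\sqrt D\,\exp\Big(-2D\big(v-1+\tfrac{|\eta|^2}{2D}\big)^2\Big).
$$

For $a=(v,w)$ and $b=(v',w')$ in $I\times\mathbb R^2$, define the real symmetric kernel

$$
\Pi(a,b)=\frac1{4\pi^2}\int_{|\eta|^2\le D/4}e^{i\eta\cdot(w-w')}\varphi_\eta(v)\varphi_\eta(v')\,d\eta .
$$

Polar coordinates give

$$
\Pi(a,a)\le C\sqrt D\int_0^\infty e^{-2D(v-1+r/(2D))^2}dr\le CD.
$$

By Cauchy–Schwarz and Plancherel,

$$
|\Pi(a,b)|\le CD,\qquad \int_{I\times\mathbb R^2}\Pi(a,b)^2\,db=\Pi(a,a)\le CD. \tag{10}
$$

The Fourier transform of $\chi U$ in $w$ is $\chi(v)e^{-(v-1/2)|\eta|^2}\hat\mu(\eta)$. For $|\eta|^2\le D/4$, this is a multiple of $\varphi_\eta(v)$. Integration against $\Pi$ over $I\times\mathbb R^2$ therefore reproduces these frequencies exactly. The remaining frequencies contribute at most $\int_{|\eta|^2>D/4}e^{-|\eta|^2/4}d\eta$ at any point.

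Write $\Pi h(a)=\int_\Sigma\Pi(a,b)h(b)\,db$. The estimates of Step 2 and (10) now give constants $c_1,C_1$ such that

$$
\sup_\Sigma|g-\Pi g|\le C_1e^{-2c_1D}. \tag{11}
$$

*Step 4: sampling.* Let $a_l$ be the point $p_l$ in the coordinates $(v,w)$. Its density on $\Sigma$ is

$$
\nu(a)=\frac{\tau^2v^{-4}}{\kappa|\mathcal B|}\ge\frac{cD}{M}.
$$

Terms with $a_l\notin\Sigma$ are taken to be zero below. Put $\Lambda h=m^{-1}\sum_l h(a_l)/\nu(a_l)$, which is an unbiased estimate of $\int_\Sigma h$.

Let $\mathcal H$ be the class of continuous functions $h$ on $\Sigma$ with $\|h\|_1\le1$ and $\|h-\Pi h\|_\infty\le C_1e^{-c_1D}$. By (10), its members satisfy $\|h\|_\infty\le CD$. Define

$$
Z=\sup_{h\in\mathcal H}\Big|\Lambda(h_+)-\int_\Sigma h_+\Big|.
$$

Let $\varsigma_l$ be independent uniform signs. The map $x\mapsto x_+$ is 1-Lipschitz and fixes 0. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) each cost a factor 2, and give

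$$
\mathbb EZ\le\frac4m\mathbb E\sup_{h\in\mathcal H}\Big|\sum_l\varsigma_l\frac{h(a_l)}{\nu(a_l)}\Big|
\le\frac4m\mathbb E\sup_{h\in\mathcal H}\Big|\int_\Sigma hT\Big|+Ce^{-cD},
$$

where $T(b)=\sum_l\varsigma_l\Pi(a_l,b)/\nu(a_l)$. The second inequality replaces $h$ by $\Pi h$ and uses $\mathbb E\Lambda1=|\Sigma|$.

By (10), the summands of $T(b)$ are independent, centered, bounded by $CM$, and have variance at most $CM$. Let $q=\log D\ge2$. Bernstein's inequality in moment form gives

$$
(\mathbb E|T(b)|^q)^{1/q}\le C\big(\sqrt{qmM}+qM\big).
$$

Moreover, $|\Sigma|^{1/q}\le C$ and $\|h\|_{q/(q-1)}\le\|h\|_\infty^{1/q}\le C$. Hölder's inequality yields

$$
\mathbb EZ\le C\sqrt{qM/m}+CqM/m+Ce^{-cD}.
$$

The lemma is vacuous if $qM>m$. Otherwise, Markov's inequality shows that $Z\le1/4$ with the stated probability.

*Step 5: conclusion.* Assume $Z\le1/4$. If $\int_\Sigma g>e^{-c_1D}$, then $h=g/\|g\|_1$ belongs to $\mathcal H$ by (11), and $\int_\Sigma h_+\ge1/2$. Hence $\Lambda(g_+)\ge\|g\|_1/4$. In all cases, therefore,

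$$
\int_\Sigma g\le4\Lambda(g_+)+e^{-c_1D}.
$$

Together with (9), this proves (7) with

$$
\omega=\frac{4\chi(v)G_v(w)\mathbf 1_\Sigma}{\nu\int_I\chi}.
$$

This function depends only on the displacement from $p$. It is at most $CM$, and its integral in the original coordinates is at most $4|\mathcal B|$. ∎

### A.2 Proof of Theorem 1

Fix $\theta$ and the wind. Take $D$ to be a large constant multiple of $L$, so that the factors $e^{-cD}$ in Lemma 1 are at most $e^{-3L}$. Put $\gamma=D^3\log D/N$. If $\gamma\ge1$, the theorem is vacuous. Otherwise choose $\rho=\gamma^{1/6}$, so that $M\log D/N=\gamma^{1/3}$.

Call stack $j$ *exposed* if (7) fails for some solution at $p=p_j$, with the other $N-1$ stacks as the sample. This event does not involve the sensors. By Lemma 1 and the volume of the boundary layer, its probability is at most $C\gamma^{1/6}$.

Define $W_{jl}=\omega(p_l-p_j)/(N-1)$ and

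$$
\bar\theta_l=\theta_l\mathbf 1\{l\text{ exposed}\}+\sum_{j\ne l}\theta_jW_{jl}.
$$

Apply (7) to the function in (6) at each stack that is not exposed. Since $\theta$, $\hat\theta$ and $W$ are non-negative,

$$
\langle\theta,\hat\theta\rangle\le\langle\bar\theta,\hat\theta\rangle+Ce^{-3L}B\|\theta\|_1 .
$$

Expanding the square and using $\|\hat\theta\|_2^2-2\langle\bar\theta,\hat\theta\rangle\ge-\|\bar\theta\|_2^2$ gives

$$
\|\hat\theta-\theta\|_2^2\ge\|\theta\|_2^2-\|\bar\theta\|_2^2-Ce^{-3L}B\|\theta\|_1 .
$$

For every allocation, $\mathbb E_\epsilon\|\Phi\|_2\le C\sqrt n\|\theta\|_1$, so $\mathbb E_\epsilon B\le Ce^L\|\theta\|_1$. Also $\|\theta\|_1^2\le N\|\theta\|_2^2$ and $N\le e^L$. Therefore

$$
\inf_{\mathbf s,\lambda_2}\mathbb E_\epsilon\|\hat\theta-\theta\|_2^2\ge(1-C/N)\|\theta\|_2^2-\|\bar\theta\|_2^2. \tag{12}
$$

It remains to average over the layout. The bounds on $\omega$ give $\mathbb EW_{jl}^2\le CM/N^2$. For distinct $j,j',l$, conditioning on $p_l$ gives $\mathbb EW_{jl}W_{j'l}\le C/N^2$. Thus

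$$
\mathbb E\|\bar\theta\|_2^2\le C\gamma^{1/6}\|\theta\|_2^2+\frac CN\big(M\|\theta\|_2^2+\|\theta\|_1^2\big)\le C\Big(\gamma^{1/6}+\frac kN\Big)\|\theta\|_2^2 .
$$

Insert this in (12), and average over $\theta$ and the wind. ∎

### A.3 Proof of Proposition 1

Fix $\theta$ and the wind, and label the leaking stack 1. The bound (5) still holds.

Suppose $\hat\theta_1>\hat\theta_l$. On the segment from $\hat\theta$ to the vector with these two entries exchanged, $\mathcal R_N$ is at most $\mathcal R_N(\hat\theta)$. The smooth part of the objective must therefore have a non-negative derivative in that direction. It follows that, for every $l$,

$$
\hat\theta_1-\hat\theta_l\le(f_0(p_1)-f_0(p_l))_+ .
$$

Fix an integer $J$ and split the other stacks into $J$ groups of nearly equal size. Choose $D$ and $\rho$ as in A.2. With probability $1-o(1)$, inequality (7) holds at $p_1$ for every group. Apply it to $f_0$ minus the maximum of $f_0$ over the group. Each group then contains an index $l$ with $\hat\theta_1\le\hat\theta_l+Ce^{-3L}B$.

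One of these $J$ indices has $\hat\theta_l\le J^{-1/2}\|\hat\theta-\theta\|_2$. Hence, for every allocation,

$$
\theta_1\le(1+J^{-1/2})\|\hat\theta-\theta\|_2+Ce^{-3L}B .
$$

The last term has noise expectation $o(1)$, uniformly in the allocation. Jensen's inequality gives $\mathbb E\inf_{\mathbf s}\Psi\ge(1-o(1))(1+J^{-1/2})^{-2}\Psi_0$. Finally, let $J\to\infty$. ∎

## B Appendix II

### B.1 Small Values of Entire Functions

Two standard facts are used for a real bivariate polynomial $P$ of degree at most $\ell$, where $\ell\ge1$.

- The sum of the absolute values of its coefficients is at most $C^\ell\max_{[-1,1]^2}|P|$.
- For a square $V$, the subset of $V$ where $|P|<(\delta/8)^\ell\max_V|P|$ has area at most $\delta|V|$. This is the Remez inequality of Brudnyi and Ganzburg (1973).

For an entire function $\Gamma$ on $\mathbb C^2$, let $[\Gamma]_r$ denote its maximum modulus on the bidisc of radius $r$.

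**Lemma 2.** *Let $a,R\ge1$ and $0<\delta<1$, and let $d\ge1$ be an integer. Suppose that $\Gamma$ is entire and real on $\mathbb R^2$, that $[\Gamma]_R\ge e^{-ad}$, and that $[\Gamma]_r\le e^{adr^2}$ for all $r\ge1$. Then $|\Gamma|\ge e^{-C'd}$ on $[-R,R]^2$ outside a set of area at most $\delta$, where $C'$ depends only on $a,R,\delta$.*

*Proof.* Let $b\ge4R^2$ be an integer, and let $P$ be the Taylor polynomial of $\Gamma$ of total degree $bd$. Cauchy's estimate for the homogeneous terms, at radius $\sqrt b$, gives

$$
[\Gamma-P]_R\le(e^aR/\sqrt b)^{bd}.
$$

For large $b$, it follows that $[P]_R\ge e^{-ad}/2$. The two facts above then give $|P|\ge c_2^{bd}$ on $[-R,R]^2$ outside a set of area $\delta$. Here $c_2>0$ depends on $a,R,\delta$ but not on $b$ or $d$. Increase $b$ until $e^aR/\sqrt b\le c_2/2$. Then $|\Gamma|\ge c_2^{bd}/2$ outside that set. ∎

### B.2 Proof of Theorem 2

Fix $\theta$ and the wind, and let the leak be at $p_1=(x_1,y_1,z_1)$. Put $d=\lceil N^{1/3}/\delta\rceil\ge2$ and $m=\binom{d+2}2\le\frac32d^2$. Steps 1 and 2 use the sensors, the other stacks and $x_1$, but not $(y_1,z_1)$.

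*Step 1: selecting sensors.* The strips

$$
T^+=\{1/d\le X-x_1\le2/d,\ |Y|\le1\},\qquad T^-=\{-1/d\le X-x_1\le0,\ |Y|\le1\}
$$

lie inside the sensor square. Each contains $3d^2$ random sensors on average. By Chebyshev's inequality, each contains at least $m$ with probability at least $1-C\delta$.

The first $m$ sensors $s_i=(X_i,Y_i)$ in $T^+$ are independent and uniform there. The points

$$
\xi_i=\frac{(Y_i,1)}{d(X_i-x_1)}\in[-1,1]^2
$$

are therefore independent, with density at most 4.

For each $i$, use only the other $m-1$ points to choose a polynomial $P_i$ of degree at most $d$ that vanishes at them and has $\max_{[-1,1]^2}|P_i|=1$. Call $i$ *usable* if $|P_i(\xi_i)|\ge(\delta/8)^d$. By the Remez inequality, each $i$ is usable with probability at least $1-16\delta$. By Markov's inequality, at least $m/2$ indices are usable with probability at least $1-32\delta$.

*Step 2: cancelling the nearby stacks.* The expected number of other stacks with $|x_l-x_1|\le2/d$ is at most $CN/d$. There are fewer than $m/2$ of them with probability at least $1-CN/d^3\ge1-C\delta$.

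Put $\alpha_i=A(s_i;(x_1,0,0))\ge e^{-Cd}$. Counting dimensions gives a real vector $(b_i)$, supported on the usable indices and with $\max_i|b_i|=1$, such that

$$
f=\sum_i b_iA(s_i;\cdot)/\alpha_i
$$

vanishes at all these stacks. It also vanishes at stacks with $x_l>x_1+2/d$, which are downwind of $T^+$. Moreover, $|f|\le e^{Cd}$ on $\mathcal B$.

*Step 3: the value at the leak.* By (1),

$$
f(x_1,y,z)=\Gamma(y,z):=\mathcal E(2y,-y^2-z^2),\qquad \mathcal E(w)=\sum_ib_i\exp\Big(\frac d{4\kappa}\,\xi_i\cdot w\Big).
$$

Choose $i$ with $|b_i|=1$. Then

$$
\Big(P_i\big(\tfrac{4\kappa}d\nabla\big)\mathcal E\Big)(0)=b_iP_i(\xi_i).
$$

By Cauchy's estimate, every derivative of $\mathcal E$ at 0 of order $j\le d$ has modulus at most $d^j[\mathcal E]_1$. The coefficient bound for $P_i$ therefore gives $[\mathcal E]_1\ge(c\delta)^d$.

The image of the bidisc of radius 2 under $(y,z)\mapsto(2y,-y^2-z^2)$ contains the unit bidisc. Thus $[\Gamma]_2\ge(c\delta)^d$. Directly from the definition, $[\Gamma]_r\le e^{Cdr^2}$ for $r\ge1$.

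Apply Lemma 2 with $R=\max\{2,h_1\}$. For each $x_1$ at which Steps 1 and 2 succeed, the exceptional set of $(y_1,z_1)$ has area at most $\delta$. By Fubini's theorem, with total probability at least $1-C\delta$, all the steps succeed and

$$
|f(p_1)|\ge e^{-C_\delta d}. \tag{13}
$$

*Step 4: the estimation error.* Let $\Delta=\hat\theta-\theta$ and $Q=\|F\Delta\|_2$. Note that $\Delta_l\ge0$ for $l\ne1$. Comparing the objective in (2) at $\hat\theta$ and at $\theta$ gives

$$
\mathbb E_\epsilon Q^2\le C\sigma^2(n+\lambda_1+\lambda_2). \tag{14}
$$

A ring sensor satisfying (3) gives, for every layout,

$$
\|\Delta\|_1\le C(1+Q),\qquad \|\Delta\|_1\le C\Big(Q+\min\Big\{|\Delta_1|,\sum_{l\ne1}\Delta_l\Big\}\Big). \tag{15}
$$

Now assume that all the steps succeed, and let $\mathcal U=\{l:x_l<x_1-2/d\}$. A sensor in $T^-$ has kernel value zero at $p_1$ and at least $e^{-Cd}$ at every stack in $\mathcal U$. Hence $\sum_{l\in\mathcal U}\Delta_l\le e^{Cd}Q$.

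The definition of $f$ gives $|\sum_lf(p_l)\Delta_l|\le e^{Cd}Q$. Only indices in $\mathcal U\cup\{1\}$ contribute to this sum. By (13), $|\Delta_1|\le e^{C_\delta d}Q$, and (15) gives $\|\Delta\|_1\le e^{C_\delta d}Q$.

On the complementary event, use the first bound in (15). Altogether,

$$
\mathbb E\|\Delta\|_2^2\le C\delta+e^{C_\delta d}\,\mathbb EQ^2.
$$

The theorem follows from (14) and $n=54d^3+6$. ∎

## C Appendix III

### C.1 Proof of Proposition 2

Fix $\theta$ and the wind, and take two ring sensors $s_1,s_2$ with $X\ge3/2$. The ratio $\varrho(p)=A(s_1;p)/A(s_2;p)$ is real analytic on $\mathcal B$. It depends on $z$ if $X_1\ne X_2$, and on $y$ otherwise. Its gradient is therefore nonzero almost everywhere, so $\varrho(p_l)$ has a density.

Select the stack $j$ for which $\varrho(p_j)$ is nearest to $\Phi_1/\Phi_2$. Estimate its rate by $\Phi_1/A(s_1;p_j)$, clipped to $[1,2]$, and estimate all other rates by zero.

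Label the leak 1 and put $b_N=\sqrt{\sigma/N}$, so that $\sigma=o(b_N)$ and $Nb_N\to0$. By (3), $|\Phi_1/\Phi_2-\varrho(p_1)|<b_N$ with probability tending to one. By Lebesgue's differentiation theorem, for almost every $p_1$, the conditional probability that another stack has ratio within $2b_N$ of $\varrho(p_1)$ is $O(Nb_N)$.

The correct stack is thus selected with probability tending to one, and its rate is estimated consistently. The squared error is at most 8, so dominated convergence completes the proof. ∎

### C.2 Proof of Proposition 3

Identify the stacks with points of $S$. For a fixed wind, the functions $A(s;\cdot)$ with $X>3/2$ span a dense subspace of $C^2(S)$. To see this, let a continuous functional $T$ annihilate them. The function $\hat T(a,b)=T(e^{ax+by})$ is entire. The Fourier representation of (1) gives

$$
\int_{\mathbb R^2}e^{i\eta_1Y-\kappa|\eta|^2X}\cos(\eta_2H)\,\hat T(\kappa|\eta|^2,-i\eta_1)\,d\eta=0\qquad(X>3/2,\ Y\in\mathbb R).
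$$

The integrand is even in $\eta_2$. Uniqueness of the Fourier transform in $Y$ and of the Laplace transform in $X$ shows that $\hat T(\kappa|\eta|^2,-i\eta_1)=0$ for all real $\eta$. Hence $\hat T\equiv0$. Thus $T$ annihilates all polynomials, and $T=0$.

Consequently, finitely many sensors have linear combinations that approximate $1$, the two coordinate functions and $|p|^2$ in $C^2(S)$ to any fixed accuracy. The same combinations work for nearby winds. By compactness, one finite allocation works for all admissible winds, with bounded coefficients. Add the ring to it.

Let the leak be at $p_1$. From the approximant of $|p|^2$, subtract the combination of the other three approximants that has the same value and gradient at $p_1$. If the fixed approximation error is small enough, the resulting function $f$ has bounded coefficients and Hessian at least the identity. So $f(p_1)=0$ and $f(p)\ge|p-p_1|^2/2$ on $S$.

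With $\Delta$ and $Q$ as in B.2, it follows that

$$
\sum_{l\ne1}|p_l-p_1|^2\Delta_l\le CQ.
$$

For $0<\delta<1$, all these squared distances exceed $\delta/N$ with probability at least $1-C\delta$. By (14) and (15),

$$
\mathbb E\Psi\le C\delta+C\delta^{-2}N^2\sigma^2(1+\lambda_1+\lambda_2),
$$

where the constants may depend on $H$. Let $N\to\infty$ and then $\delta\to0$. ∎
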